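\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Two-Phase Control of Time-Varying Epidemic-Like Stochastic Processes and the Price of Limited Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-varying infection and cure rates can hold a mean-field epidemic at an ideal state without any measurement. We determine what they can achieve in a homogeneous population of size $n$, when the rates are arbitrary nonnegative functions and carry no action cost. For a unimodal profit of the final state, every schedule of rates is dominated, at all initial states simultaneously, by one phase of pure infection followed by one phase of pure cure, either possibly infinite. Among density-dependent birth-and-death epidemics, this holds for all $n$ and all such profits if and only if the infection intensity is concave and the cure intensity is convex. We then consider the SIS epidemic with an interior target, started from a different positive infected fraction. With a fixed number $m$ of observations, the optimal error has order $n^{2^{-m-1}}$ individuals, and we find its exact constant and limit law. Reaching the best lattice state with high probability takes $\log_2\log_2 n+O(1)$ observations.
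\end{abstract}

\section{Introduction}

The relation between stochastic epidemics and their deterministic limits has been studied since the work of Kurtz; see \cite[Chapter 11]{EK}. Its counterpart for controlled processes is more recent \cite{GGL,ZHK,Cec,BH}. Those works bound the distance between the two optimal values from above, typically by $O(n^{-1/2})$ for a population of size $n$. Lu, Squillante and Wu \cite{LSW,LSW2} studied the susceptible-infected-susceptible (SIS) epidemic with controlled time-varying rates $\lambda(t)$ and $\mu(t)$, under a profit that peaks at a non-infected fraction $x^*$. Without action costs they reach two conclusions. In the limiting dynamical system, large rates with $\mu/\lambda=x^*$ come arbitrarily close to the ideal profit, and need no measurements. In the finite system, a stochastic shortest path policy drives the chain to the best lattice state, so that only a rounding error remains. That policy, however, watches every transition.

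We ask how far these conclusions extend to a finite population that is observed rarely or never. Without observations, one must control the bilinear forward equation in dimension $n+1$. The closest work we know on this problem \cite{PVL} computes reachable moments and target probabilities for reaction networks by mixed-integer programming, with prescribed switching times.

We solve the problem exactly for unimodal profits and no action costs. Theorem~\ref{thm:two} shows that one switch suffices for every $n$: first infect, then cure. It also characterizes the birth-and-death epidemics for which such a schedule dominates at all initial states. Theorem~\ref{thm:dp} extends the solution to $m$ observations. For the SIS epidemic with an interior target and a different, positive initial infected fraction, this reduction gives sharp lower bounds over all time-varying rates, however large. For example, the loss under a quadratic peak is an explicit constant times $n^{-2+2^{-m}}$ (Theorem~\ref{thm:limit}). The lattice optimum of \cite{LSW} requires $\log_2\log_2 n+O(1)$ observations (Theorem~\ref{thm:hit}). The matching policies must be able to set the rates to zero and, on a finite horizon, to make them large. The lower bounds hold under any constraints on the rates.

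Several ingredients are classical. Preservation of unimodality by birth-and-death chains goes back at least to \cite{KK}. Lie brackets are used to bound the number of switches in \cite{Sus}, and our invariance argument follows Nagumo \cite{Nag}. Iterated square roots appear in Bartroff's optimal multistage sampling of Brownian motion \cite{Bar}, and in regret upper bounds for infrequent re-solving of fluid models \cite{JK,LWZ}, where $O(\log\log)$ updates also occur. The difficulty here is to exclude the possibility that some complicated schedule uses the nonlinear dynamics to contract fluctuations. The commutator inequality that excludes it, and the resulting theorems, are to our knowledge new.

The remainder has three parts. \S\ref{sec:model} gives the model and the exact results for finite $n$. \S\ref{sec:limit} derives the sharp distance from the mean-field limit. \S\ref{sec:ode} compares the optimal policies with those of the dynamical system.

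\section{Epidemic-Like Stochastic Processes}
\label{sec:model}

\subsection{Mathematical Model}

Let $Y(t)\in[n]:=\{0,\dots,n\}$ be the number of infected individuals. Its generator is $\lambda(t)A+\mu(t)B$, where
\[
(Af)_k=a_k(f_{k+1}-f_k),\quad (Bf)_k=b_k(f_{k-1}-f_k),
\]
with $a_k=n\,a(k/n)$ and $b_k=n\,b(k/n)$. The functions $a,b$ are continuous on $[0,1]$, satisfy $a(0)=a(1)=b(0)=0$, and are positive elsewhere. The SIS model of \cite{LSW} has $a(u)=u(1-u)$ and $b(u)=u$.

A \emph{schedule} is a pair $(\lambda,\mu)$ of nonnegative, bounded, piecewise continuous functions on a finite interval. Let $\cU$ be the closure of the set of transition matrices of schedules. It is compact. By the Lie product formula, finite products of matrices $e^{sA}$ and $e^{sB}$, $s\ge0$, are dense in $\cU$.

A \emph{two-phase} schedule first applies infection alone, with $\int\lambda=\alpha$, and then cure alone, with $\int\mu=\beta$. Its matrix is $e^{\alpha A}e^{\beta B}$, and it can be realized with smooth rates. We admit the limits $e^{\infty A}$, which sends every $k\ge1$ to $n$, and $e^{\infty B}$, which sends every state to $0$. Then $(\alpha,\beta)\mapsto e^{\alpha A}e^{\beta B}\in\cU$ is continuous on $[0,\infty]^2$.

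A \emph{policy with $m$ observations} knows the initial state and acts in $m+1$ consecutive stages. The state is observed at the end of each of the first $m$ stages. The duration and schedule of each stage may depend on earlier observations and on independent randomization. For a profit vector $g\in\mathbb{R}^{n+1}$ and a horizon $T<\infty$, define
\[
J_{n,m}(k):=\sup\ \ex\Big[\int_0^T g_{Y(t)}\,dt\ \Big|\ Y(0)=k\Big],
\]
where the supremum is over these policies. For $m=0$ this is the objective \cite[(1)]{LSW} without action costs, with the rates taken to be functions of time alone.

A vector is \emph{unimodal} if it is nondecreasing up to some index and nonincreasing from that index on. Its maximizers form an interval, and any of them can serve as that index. Inequalities between vectors are coordinatewise.

\subsection{Optimal Control and Analysis}

\subsubsection{No Observations}
We begin with a known property, whose proof is short.

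\begin{lemma}\label{lem:uni}
If $f$ is unimodal and $U\in\cU$, then $Uf$ is unimodal.
\end{lemma}
\begin{proof}
Put $\Delta_k=f_{k+1}-f_k$. The increments of $(I+sA)f$ are $(1-sa_k)\Delta_k+sa_{k+1}\Delta_{k+1}$. Those of $(I+sB)f$ are $(1-sb_{k+1})\Delta_k+sb_k\Delta_{k-1}$. For small $s\ge0$ all coefficients are nonnegative. The new increments therefore consist of a nonnegative run, at most one term of undetermined sign, and a nonpositive run. So both matrices preserve unimodality. Since the set of unimodal vectors is closed, we may take products and limits.
\end{proof}

Let $b'_k=b_{k+1}-b_k$ for $k<n$ and $a'_k=a_k-a_{k-1}$ for $k>0$, with $b'_n=b'_{n-1}$ and $a'_0=a'_1$. We have
\begin{align*}
(BAf)_k&=b_k(a_{k-1}\Delta_{k-1}-a_k\Delta_k),\\
(ABf)_k&=a_k(b_k\Delta_{k-1}-b_{k+1}\Delta_k),
\end{align*}
and hence
\begin{equation}\label{eq:comm}
((BA-AB)f)_k=b'_k(Af)_k+a'_k(Bf)_k .
\end{equation}
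On a unimodal vector, this identity lets us postpone a small amount of cure until after a whole infection phase.

\begin{lemma}\label{lem:swap}
Let $a$ be concave, $b$ convex, $h$ unimodal and $0\le\alpha<\infty$. There are numbers $c_1,c_2\ge0$ such that
\[
Be^{\alpha A}h\le c_1Ae^{\alpha A}h+c_2e^{\alpha A}Bh .
\]
\end{lemma}
\begin{proof}
Let $f$ be unimodal with maximizer $\kappa$. For $k<\kappa$ we have $(Af)_k\ge0\ge(Bf)_k$, and for $k>\kappa$ both signs are reversed. Since $b'$ is nondecreasing and $a'$ is nonincreasing,
\[
(b'_k-b'_\kappa)(Af)_k\le0,\qquad (a'_k-a'_\kappa)(Bf)_k\le0
\]
for every $k$. Thus \eqref{eq:comm} gives
\begin{equation}\label{eq:key}
(BA-AB)f\le b'_\kappa Af+a'_\kappa Bf ,
\end{equation}
whose coefficients no longer depend on the state.

Let $\kappa(s)$ be the smallest maximizer of the unimodal vector $e^{sA}h$; it is measurable in $s$. Put $\Phi(s)=e^{(\alpha-s)A}Be^{sA}h$ for $0\le s\le\alpha$. Since $e^{(\alpha-s)A}$ has nonnegative entries, \eqref{eq:key} yields
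\begin{align*}
\Phi'(s)&=e^{(\alpha-s)A}(BA-AB)e^{sA}h\\
&\le b'_{\kappa(s)}Ae^{\alpha A}h+a'_{\kappa(s)}\Phi(s).
\end{align*}
Multiply by $M(s)=\exp\int_s^\alpha a'_{\kappa(t)}dt$ and integrate over $[0,\alpha]$. The claim follows with $c_2=M(0)$ and $c_1=\int_0^\alpha b'_{\kappa(s)}M(s)\,ds$. Here $c_1\ge0$ because $b'_k\ge b_1>0$.
\end{proof}

This leads to the first main result.

\begin{theorem}\label{thm:two}
The following are equivalent.
\begin{enumerate}
\item[(i)] The function $a$ is concave and $b$ is convex.
\item[(ii)] For every $n$, every unimodal $g$ and every $U\in\cU$, there are $\alpha,\beta\in[0,\infty]$ with
\begin{equation}\label{eq:dom}
Ug\le e^{\alpha A}e^{\beta B}g .
\end{equation}
\end{enumerate}
Unimodality cannot be omitted. In the SIS model with $n\ge8$ and $g=\one_{\{2,3,6,7\}}$, there is a $U\in\cU$ for which no $\alpha,\beta$ satisfy \eqref{eq:dom}.
\end{theorem}
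\begin{proof}
Write $G(\alpha,\beta)=e^{\alpha A}e^{\beta B}g$.

\emph{(i) implies (ii).} Define
\[
\delta(f):=\min_{\alpha,\beta\in[0,\infty]}\ \max_k\,\big(f_k-G_k(\alpha,\beta)\big)^+ .
\]
The function $\delta$ is monotone and $1$-Lipschitz in the maximum norm, and $\delta(g)=0$. It suffices to show that neither $e^{sA}$ nor $e^{sB}$ increases $\delta$, since then $\delta(Ug)=0$ on all of $\cU$. For $e^{sA}$ this follows from $e^{sA}G(\alpha,\beta)=G(\alpha+s,\beta)$.

For $e^{sB}$ we first show that, for each fixed $(\alpha,\beta)$,
\begin{equation}\label{eq:tangent}
\delta\big(e^{sB}G(\alpha,\beta)\big)=o(s)\qquad(s\downarrow0).
\end{equation}
If $\alpha,\beta<\infty$, Lemma~\ref{lem:swap} with $h=e^{\beta B}g$ states that $BG\le c_1\partial_\alpha G+c_2\partial_\beta G$. Hence
\[
e^{sB}G(\alpha,\beta)\le G(\alpha+c_1s,\beta+c_2s)+o(s).
\]
If $\alpha$ or $\beta$ is infinite, then $G(\alpha,\beta)=(g_0,c,\dots,c)$ for some $c$. In that case $e^{sB}G(\alpha,\beta)$ is at most $G(\alpha,\beta)$ when $c\ge g_0$, and at most $G(0,\infty)=(g_0,\dots,g_0)$ otherwise. This proves \eqref{eq:tangent}.

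Now fix $f$ and put $\varphi(t)=\delta(e^{tB}f)$. For each $t$ there is a pair $(\alpha,\beta)$ with $e^{tB}f\le G(\alpha,\beta)+\varphi(t)$. Applying the stochastic matrix $e^{sB}$ and using \eqref{eq:tangent} gives $\varphi(t+s)\le\varphi(t)+o(s)$. A continuous function whose upper right derivative is everywhere nonpositive is nonincreasing. So $\varphi(t)\le\delta(f)$, as required.

\emph{(ii) implies (i).} Let $g=\one_S$ with $\emptyset\ne S\subset\{1,\dots,n-1\}$. Suppose that for every $\epsilon>0$,
\[
e^{\epsilon B}e^{\epsilon A}g\le G(\alpha_\epsilon,\beta_\epsilon).
\]
Any limit point $(\alpha,\beta)$ as $\epsilon\downarrow0$ satisfies $g\le G(\alpha,\beta)$. Under that schedule, a chain started in $S$ must end in $S$ almost surely. But it can end at $0$ if $\beta>0$, and at $n$ if $\beta=0<\alpha$. Therefore $(\alpha_\epsilon,\beta_\epsilon)\to(0,0)$.

Put $\nu_\epsilon=|\alpha_\epsilon-\epsilon|+|\beta_\epsilon-\epsilon|+\epsilon^2$. Comparing both sides with $G(\epsilon,\epsilon)$ gives
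\begin{align*}
0\le{}&(\alpha_\epsilon-\epsilon)Ag+(\beta_\epsilon-\epsilon)Bg\\
&-\epsilon^2(BA-AB)g+o(\nu_\epsilon).
\end{align*}
Divide by $\nu_\epsilon$ and pass to a subsequence. By \eqref{eq:comm}, there is a nonzero triple $(\eta,\theta,\zeta)$ with $\zeta\ge0$ such that, for all $k$,
\[
(\eta-\zeta b'_k)(Ag)_k+(\theta-\zeta a'_k)(Bg)_k\ge0 .
\]
Take $S=\{l,\dots,r\}$ with $2\le l<r\le n-1$. The coordinates $k=l-1,\ r,\ r+1,\ l$ give
\begin{equation}\label{eq:four}
\zeta b'_{l-1}\le\eta\le\zeta b'_r,\qquad \zeta a'_{r+1}\le\theta\le\zeta a'_l .
\end{equation}
If $\zeta=0$, the whole triple would vanish. Hence $b'_{l-1}\le b'_r$ and $a'_{r+1}\le a'_l$.

Given rationals $0<s<s+2t\le1$, choose $n$ so that $ns$ and $nt\ge2$ are integers. Summing $b'_i\le b'_{i+nt}$ over $ns\le i<ns+nt$ gives $2b(s+t)\le b(s)+b(s+2t)$. Summing $a'_i\ge a'_{i+nt}$ over $ns<i\le ns+nt$ gives the reverse inequality for $a$. Continuity yields (i).

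Finally, for $S=\{2,3,6,7\}$ the same argument gives \eqref{eq:four} for both $(l,r)=(2,3)$ and $(6,7)$, with a common triple. This forces $a'_4\le a'_6$. In the SIS model $a'_k=(n+1-2k)/n$ is strictly decreasing, a contradiction.
\end{proof}

The pair $(\alpha,\beta)$ in \eqref{eq:dom} depends on $g$ and $U$, but not on the initial state. Two-phase schedules therefore also suffice when the initial state is random or chosen by an adversary.

\subsubsection{Finitely Many Observations}
To apply Theorem~\ref{thm:two} in every stage, we need optimization itself to preserve unimodality. Define $V^{-1}=g$ and
\begin{equation}\label{eq:dp}
V^m_k=\max_{\alpha,\beta\in[0,\infty]}\big(e^{\alpha A}e^{\beta B}V^{m-1}\big)_k,\qquad m\ge0 .
\end{equation}

\begin{theorem}\label{thm:dp}
Let $a$ be concave, $b$ convex and $g$ unimodal. Then every $V^m$ is unimodal. Every policy with $m$ observations started from $k$ satisfies $\ex\,g_{Y(t)}\le V^m_k$ for all $t$, and
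\[
J_{n,m}(k)=T\,V^m_k .
\]
\end{theorem}
\begin{proof}
Put $(\cS f)_k=\max_{U\in\cU}(Uf)_k$. Let $f$ be unimodal with maximizer $\kappa$, and let $k<\kappa$. We claim that $(\cS f)_{k+1}\ge(\cS f)_k$. It suffices to show $(\cS f)_{k+1}\ge h_k$ whenever $h=Uf$ and $U$ is a finite product of exponentials.

This is clear if $h_{k+1}\ge h_k$. Otherwise $h$ has a maximizer at or below $k$. Apply the factors of $U$ gradually, from right to left, to obtain a continuous path $h^s\in\cU f$ from $h^0=f$ to $h^1=h$. Each $h^s$ is unimodal, and $\max_i h^s_i$ is nonincreasing in $s$. Consider the set of $s$ for which $h^s$ has a maximizer at or below $k+1$, and the set for which it has one at or above $k+1$. These sets are closed, nonempty and cover $[0,1]$, so they intersect. At a common point, $k+1$ is itself a maximizer. Hence $(\cS f)_{k+1}\ge\max_ih^s_i\ge h_k$.

The case $k>\kappa$ is symmetric, so $\cS f$ is unimodal. Theorem~\ref{thm:two} and induction give $V^m=\cS^{m+1}g$.

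Stopping a policy at time $t$ gives another policy with $m$ observations, possibly with empty stages. Backward induction over its stages gives $\ex\,g_{Y(t)}\le(\cS^{m+1}g)_k$. Conversely, approximate the maximizers in \eqref{eq:dp} by finite pairs, run all stages within an arbitrarily short time, and then set both rates to zero. The resulting profit approaches $TV^m_k$.
\end{proof}

The stages can also be run slowly. Thus $V^m_k$ is the optimal long-run average profit under any positive caps on $\lambda$, $\mu$, $|\dot\lambda|$ and $|\dot\mu|$, provided that the rates may start from zero.

In the SIS model with everyone initially infected, \eqref{eq:dp} reduces to the maximum of a Bernstein polynomial:
\[
V^0_n=\max_{0\le\rho\le1}\sum_{i=0}^n\binom ni\rho^i(1-\rho)^{n-i}g_i .
\]
For concave $g$, this special case can also be deduced from positive correlations \cite{Har} and the convex ordering of associated sums \cite{DDR}.

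\section{Distance from the Mean-Field Limit}
\label{sec:limit}

From now on we consider the SIS model. Fix $x^*\in(0,1)$, let $y=1-x^*$, and let $j=j_n$ be an integer nearest to $ny$. Throughout, $n$ is sufficiently large and $Z,Z_0,Z_1,\dots$ are independent standard normal variables. Positive constants $c,C$ may change from line to line. In the uniform estimates of Lemmas~\ref{lem:anti} and~\ref{lem:aim} they depend only on $y$.

We use three standard facts.
\begin{enumerate}
\item[(F1)] After standardization, the distribution function of a binomial variable with variance $s^2>0$ is within $1/s$ of the normal one (Berry--Esseen). In particular, its atoms are at most $C(1+s^2)^{-1/2}$.
\item[(F2)] A log-concave density with standard deviation $s$ is at most $1/s$ everywhere and at least $1/(8s)$ at its mean \cite[Lemma 5.5]{LV}. Sums of independent exponential variables have log-concave densities.
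\item[(F3)] A binomial variable with variance at most $M$ deviates from its mean by $h$ or more with probability at most $2\exp(-ch^2/(M+h))$. The same bound holds for a sum of at most $M$ independent exponential variables, each with mean at most $1$ (Bernstein).
\end{enumerate}

\subsection{A Single Stage}

Consider a two-phase schedule started from $k\ge1$. Let $N$ be the state after the infection phase and $Y$ the final state. Given $N$, the law of $Y$ is $\Bin(N,\rho)$ with $\rho=e^{-\beta}$. For independent unit exponential variables $\xi_i$, put
\[
\tau_l=\sum_{i=k}^{l-1}\xi_i/a_i,\qquad t_l=\ex\tau_l,\qquad k\le l\le n .
\]
Then $\{N\ge l\}=\{\tau_l\le\alpha\}$. If $f_{l+1}$ denotes the density of $\tau_{l+1}$, then
\begin{equation}\label{eq:dens}
\pr(N=l)=f_{l+1}(\alpha)/a_l,\qquad k\le l<n .
\end{equation}
We often use $a_i\le n/4$. For $0<z\le u<1$ define
\[
w(z,u):=u^2(1-u)^2\int_z^u\frac{ds}{s^2(1-s)^2}.
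\]

\begin{lemma}\label{lem:birth}
Let $k/n\to z\in(0,1)$ and let $\alpha=\alpha_n\in[0,\infty]$. Let $l$ be the largest integer in $[k,n]$ with $t_l\le\alpha$, and suppose $l/n\to u$.
\begin{enumerate}
\item[(a)] If $u=1$, then $N/n\to1$ in probability.
\item[(b)] If $l-k$ is bounded, then $N-k$ is tight.
\item[(c)] If $u<1$ and $l-k\to\infty$, then $(N-l)/s_l\Rightarrow Z$, where $s_l^2:=a_l^2\sum_{i=k}^{l-1}a_i^{-2}\asymp l-k$. Moreover, $s_l^2\sim l-k$ if $u=z$, and $s_l^2\sim n\,w(z,u)$ if $u>z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For small $\epsilon>0$ take $l'=\lceil(1-\epsilon)n\rceil$. Then $\alpha-t_{l'}\ge4(l-l')/n\to4\epsilon$, while $\Var\tau_{l'}=O(1/n)$. Hence $\pr(N\ge l')\to1$.

(b) Here $\alpha<t_{l+1}=O(1/n)$, and all rates are at most $n/4$.

(c) All the rates involved are of order $n$. The assertions about $s_l$ follow from continuity of $a$ and a Riemann sum. Fix a real $x$ and put $l'=l+\lfloor xs_l\rfloor$. We have $s_l\to\infty$, $s_l=o(l-k)$ and $0\le\alpha-t_l<1/a_l$. Therefore
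\[
t_{l'}-\alpha=(x+o(1))\,s_l/a_l,\qquad \Var\tau_{l'}\sim s_l^2/a_l^2 .
\]
Lyapunov's central limit theorem gives $\pr(N\ge l')=\pr(\tau_{l'}\le\alpha)\to\pr(Z\ge x)$.
\end{proof}

The function $w(\cdot,y)$ decreases from $\infty$ to $0$ on $(0,y)$. Let $z_c\in(0,y)$ solve $w(z_c,y)=y(1-y)$, and define
\begin{equation}\label{eq:v}
v(z):=\begin{cases}
y(1-y), & 0<z\le z_c,\\
w(z,y), & z_c\le z<y,\\
y(1-y/z), & y<z\le1 .
\end{cases}
\end{equation}
The three cases correspond to the \emph{aimed schedule} from a state $k\ge1$:
\begin{itemize}
\item if $k<nz_c$, infect everyone and then cure with $\rho=j/n$;
\item if $nz_c\le k<j$, only infect, with $\alpha=t_{j+1}$;
\item if $k\ge j$, only cure, with $\rho=j/k$.
\end{itemize}
It does nothing at $k=j$. Its first case has $\alpha=\infty$, which a finite $\alpha$ approximates to any accuracy in total variation. Write $d=|k-j|$.

\begin{lemma}\label{lem:one}
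Let $k/n\to z\in(0,1]$ and $d\to\infty$. Put $\sigma^2=nv(z)$ if $z\ne y$, and $\sigma^2=d$ if $z=y$. Under the aimed schedule, $(Y-j)/\sigma\Rightarrow Z$. Under any sequence of matrices in $\cU$, and for every $r>0$,
\begin{equation}\label{eq:one}
\limsup_{n\to\infty}\pr(|Y-j|\le r\sigma)\le\pr(|Z|\le r).
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from (F1), or from Lemma~\ref{lem:birth}(c) with $l=j+1$.

For \eqref{eq:one}, the indicator of an interval is unimodal, so Theorem~\ref{thm:two} lets us assume a two-phase schedule. We pass to subsequences freely, and may assume that the probability in \eqref{eq:one} is bounded away from zero. Note that $\sigma^2\asymp d$. Among intervals of a given length, the centered one has the largest normal probability. It therefore suffices to find $e_n$ and $s=s_n$ such that
\begin{equation}\label{eq:goal}
(Y-e_n)/s\Rightarrow Z,\qquad \liminf s/\sigma\ge1 .
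\end{equation}

\emph{Step 1: a binomial bound.} Suppose that $N$ is deterministic and $j(N-j)/N\ge(1-o(1))\sigma^2$. Put $s^2=N\rho(1-\rho)$. If $s\ge\sigma$, then (F1) gives \eqref{eq:goal}. If $s<\sigma$, Chebyshev's inequality forces $N\rho=j+O(\sigma)$. Since $\sigma=o(\min\{j,N-j\})$, we obtain
\[
s^2=N\rho(N-N\rho)/N\sim j(N-j)/N,
\]
and \eqref{eq:goal} holds again.

This argument applies to every such sequence $N$, so the resulting bound is uniform and can be used conditionally on $N$. It settles the case $k\ge j$, where $N\ge k$ and $j(k-j)/k\sim\sigma^2$. For $k<j$, take $l$ and $u$ as in Lemma~\ref{lem:birth}. The bound also settles the case $u=1$, where $N/n\to1$ and $\sigma^2\le ny(1-y)$.

\emph{Step 2: a normal limit when $k<j$ and $u<1$.} If $l-k$ is bounded, then $Y\le N<j-r\sigma$ with probability tending to one. If $\rho\to0$, then $\ex Y=o(n)$. Both cases are excluded, so we may assume that $l-k\to\infty$ and that $\rho$ has a positive limit. Put
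\[
s^2=\rho^2s_l^2+l\rho(1-\rho)\to\infty .
\]
Given $N$, the variable $(Y-\rho N)/s$ is a sum of independent centered terms bounded by $1/s$, with total variance at most $n/l=O(1)$. Its conditional characteristic function at $t$ is thus
\[
\exp\big(-t^2N\rho(1-\rho)/(2s^2)\big)+o(1),
\]
uniformly in $N$. Since $N/l\to1$ in probability, Lemma~\ref{lem:birth}(c) gives $(Y-\rho l)/s\Rightarrow Z$.

\emph{Step 3: the variance.} We are done if $s\ge\sigma$. Otherwise $\rho l=j+O(\sigma)$, so $u\ge y$ and $\rho\to y/u$.

If $z=y$, then $l-k=O(s^2)=O(d)=o(n)$. Hence $u=y$ and $\rho\to1$. As $l\ge\rho l=j+o(d)$, we get
\[
s^2\ge(1-o(1))(l-k)\ge(1-o(1))\,d .
\]

If $z<y$, then $s^2/n$ converges to
\begin{align*}
F(u)&:=(y/u)^2w(z,u)+y(1-y/u)\\
&=y(1-y)+y^2(1-u)^2\psi(u),
\end{align*}
where
\[
\psi(u)=\int_z^u\frac{dt}{t^2(1-t)^2}-\frac1{u(1-u)} .
\]
Differentiation gives $\psi'(u)=2/(u^2(1-u))>0$. If $\psi(u)\ge0$, then $F(u)\ge y(1-y)$. If $\psi(u)<0$, then $\psi(y)\le\psi(u)<0$ and $(1-y)^2\ge(1-u)^2$, so $F(u)\ge F(y)=w(z,y)$. In both cases
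\[
F(u)\ge\min\{y(1-y),w(z,y)\}=v(z),
\]
which proves \eqref{eq:goal}.
\end{proof}

To iterate over stages, we also need estimates that are uniform in the starting state and valid down to a single individual.

\begin{lemma}\label{lem:anti}
For every $k\in[n]$, every matrix in $\cU$ and every $h\ge0$,
\[
\pr(|Y-j|\le h)\le C(1+h)(1+d)^{-1/2}.
\]
\end{lemma}
\begin{proof}
We first show that, whenever $|i-j|\le\sqrt n$,
\begin{equation}\label{eq:atom}
\pr(Y=i)\le C(1+|k-i|)^{-1/2}.
\end{equation}
We may assume $k\ge1$ and, by Theorem~\ref{thm:two} with $g=\one_{\{i\}}$, a two-phase schedule with $\rho>0$. For $i\le l\le n$, let $\pi_l=\pr(\Bin(l,\rho)=i)$. This probability is largest at $\rho=i/l$. Since $i\ge cn$, (F1) gives $\pi_l\le C(1+l-i)^{-1/2}$. As $N\ge k$, this proves \eqref{eq:atom} for $k\ge i$.

For $k<i$, write $\pr(Y=i)=\sum_{l\ge i}\pr(N=l)\pi_l$. The terms with $l>(i+n)/2$ contribute at most $Cn^{-1/2}$. For the other terms, $a_l\ge cn$ and $\Var\tau_{l+1}\ge16(1+i-k)/n^2$. By \eqref{eq:dens} and (F2),
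\[
\pr(N=l)\le C(1+i-k)^{-1/2}.
\]
Moreover, $\rho\pi_l$ is the probability that the $(i+1)$st success in a sequence of Bernoulli trials occurs at trial $l+1$. By Markov's inequality,
\[
\sum_{l=i}^n\pi_l=\frac{\pr(\Bin(n+1,\rho)\ge i+1)}{\rho}\le\frac{n+1}{i+1}\le C .
\]
This proves \eqref{eq:atom}.

The lemma is trivial if $h\ge\sqrt d/2$. Otherwise, sum \eqref{eq:atom} over the at most $2h+1$ states with $|i-j|\le h$. Each of them satisfies $|k-i|\ge d/2$.
\end{proof}

\begin{lemma}\label{lem:aim}
For every $k\ge1$ and $p>0$, the aimed schedule satisfies $\pr(Y=0)\le e^{-j}$ and
\[
\ex|Y-j|^p\le C_p\,d^{p/2},\qquad \pr(Y=j)\ge c(1+d)^{-1/2}.
\]
\end{lemma}
\begin{proof}
Assume $d\ge1$. The moment bound follows by summation once we show, for integers $h\ge1$, that
\begin{equation}\label{eq:tail}
\pr(|Y-j|>h)\le4\exp\big(-ch^2/(d+h)\big).
\end{equation}
If $k\ge j$ or $k<nz_c$, then $Y$ is binomial with mean $j$ and variance at most $Cd$. Thus $\pr(Y=0)\le e^{-j}$, and (F3) gives \eqref{eq:tail}. The integer mean $j$ is a mode, so Chebyshev's inequality gives the lower bound on $\pr(Y=j)$.

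If $nz_c\le k<j$, then $Y\ge1$, and $a_i\asymp n$ for $k\le i\le(j+n)/2$. In particular $\Var\tau_{j+1}\le C(1+d)/n^2$, so \eqref{eq:dens} and (F2) give the lower bound. Next,
\begin{align*}
\{Y>j+h\}&=\{\tau_{j+1+h}\le t_{j+1}\},&& h\le(n-j)/2,\\
\{Y\le j-h\}&=\{\tau_{j+1-h}>t_{j+1}\},&& h\le d .
\end{align*}
Each event requires a deviation of at least $4h/n$ in a sum of at most $d+h+1$ exponential variables with means at most $C/n$. After rescaling, (F3) bounds its probability as required. The lower tail is empty for $h>d$. The upper tail bound extends to $h\le n$ by monotonicity, with a smaller $c$.
\end{proof}

\subsection{Controlled Processes with Observations}

The \emph{aimed policy} applies the aimed schedule in every stage and then sets both rates to zero. For any policy, let $Y_i$ be the state after stage $i$, with $Y_0=k$, and let $d_i=|Y_i-j|$. Define
\[
L_m:=(n\,v(z))^{2^{-m-1}},\qquad R_m:=\prod_{i=0}^m|Z_i|^{2^{-i}} .
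\]
The second main result identifies $L_mR_m$ as the asymptotically smallest error, in the sense of stochastic order.

\begin{theorem}\label{thm:limit}
In the SIS model, fix $m\ge0$ and let $k/n\to z\in(0,1]\setminus\{y\}$.
\begin{enumerate}
\item[(a)] For any sequence of policies with $m$ observations, any deterministic times $t=t(n)$ and any $r>0$,
\[
\limsup_{n\to\infty}\pr(|Y(t)-j|\le rL_m)\le\pr(R_m\le r).
\]
\item[(b)] Under the aimed policy, $d_{m+1}/L_m\Rightarrow R_m$, and all positive moments converge.
\item[(c)] Let $g_i=P(1-i/n)$, where $P$ is continuous on $[0,1]$ with unique maximizer $x^*$. Suppose that $P(x^*)-P(x)\sim\gamma|x-x^*|^p$ as $x\to x^*$, with $\gamma,p>0$. Then
\[
TP(x^*)-J_{n,m}(k)\sim\gamma T\Big(\frac{L_m}{n}\Big)^p\prod_{i=0}^m\ex|Z|^{p2^{-i}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By stopping the policy at time $t$, we may replace $Y(t)$ with $Y_{m+1}$. We use induction on $m$. The case $m=0$ is Lemma~\ref{lem:one}.

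For $m\ge1$, note that $L_m=\sqrt{L_{m-1}}$ and put $q(s)=\pr(|Z|\sqrt s\le r)$. We claim that, uniformly over the starting state and the matrix of the last stage, the conditional probability of $\{d_{m+1}\le rL_m\}$ is at most $q(d_m/L_{m-1})+o(1)$. It suffices to check sequences of states with $d_m/L_{m-1}\to s\in[0,\infty]$. The case $s=0$ is trivial because $q(0)=1$. For $0<s<\infty$, use the case $z=y$ of Lemma~\ref{lem:one}. For $s=\infty$, use Lemma~\ref{lem:anti}.

Taking $Z$ independent of everything else, the induction hypothesis and the reverse Fatou lemma give
\begin{align*}
\limsup\ex\,q(d_m/L_{m-1})&=\limsup\pr\Big(\frac{d_m}{L_{m-1}}\le\frac{r^2}{Z^2}\Big)\\
&\le\pr\big(|Z|\sqrt{R_{m-1}}\le r\big).
\end{align*}
The last expression equals $\pr(R_m\le r)$.

(b) Lemma~\ref{lem:one} gives convergence in law for $m=0$. It also shows that $d_{m+1}/L_m\Rightarrow|Z|\sqrt s$ along any starting states with $d_m/L_{m-1}\to s\in(0,\infty)$. Since $0<R_{m-1}<\infty$ almost surely, convergence in law follows by induction. By Lemma~\ref{lem:aim}, for every $p>0$,
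\[
\ex d_{i+1}^{\,p}\le C_p\,\ex d_i^{\,p/2}+n^p\,i\,e^{-j}.
\]
Thus every moment of $d_{m+1}/L_m$ is bounded in $n$, and the moments converge.

(c) Put $\Lambda(x)=P(x^*)-P(x)$. For each $\epsilon\in(0,1)$ there are $\delta,C_\epsilon>0$ such that, on $[0,1]$,
\begin{align*}
\Lambda(x)&\ge(1-\epsilon)\gamma\min\{|x-x^*|,\delta\}^p,\\
\Lambda(x)&\le(1+\epsilon)\gamma|x-x^*|^p+C_\epsilon|x-x^*|^{2p}.
\end{align*}
Also $|j-ny|\le1/2$, $L_m\to\infty$ and $L_m/n\to0$. Integrating the tail bound in (a) and applying Fatou's lemma gives
\[
\ex\Lambda(1-Y(t)/n)\ge(1-o(1))\,\gamma\,(L_m/n)^p\,\ex R_m^p .
\]
This is uniform over policies and times, since (a) allows arbitrary sequences. By (b), the final state of the aimed policy attains the bound asymptotically. Running its stages within a sufficiently short time completes the proof.
\end{proof}

For a quadratic peak, the optimal loss per unit time is therefore asymptotic to $\gamma v(z)/n$ without observations, and to $\gamma\sqrt{2v(z)/\pi}\,n^{-3/2}$ with one. No fixed number of observations reaches the loss $O(n^{-2})$ that rounding alone would cause.

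We now let $m$ grow with $n$. Let $H_{n,m}$ be the supremum of $\pr(Y(T)=j)$ over policies with $m$ observations.

\begin{theorem}\label{thm:hit}
In the SIS model, let $k/n\to z\in(0,1]\setminus\{y\}$. There are $c,C>0$, depending only on $y$ and $z$, such that for all large $n$ and all $m\ge0$,
\begin{equation}\label{eq:hit}
c\,n^{-2^{-m-1}}\le H_{n,m}\le C\,n^{-2^{-m-1}} .
\end{equation}
Moreover, $H_{n,m_n}\to0$ if $m_n-\log_2\log_2n\to-\infty$, and $H_{n,m_n}\to1$ if $m_n-\log_2\log_2n\to+\infty$.
\end{theorem}
\begin{proof}
Put $W_i=1+d_i$, and let $\cF_i$ be the information available after stage $i$.

\emph{Upper bound.} Under any policy, Lemma~\ref{lem:anti} gives $\pr(W_{i+1}\le t\mid\cF_i)\le CtW_i^{-1/2}$ for all $t>0$. Hence, for a constant $K\ge1$,
\begin{align*}
\ex[W_{i+1}^{-1/2}\mid\cF_i]&\le\int_0^\infty\min\{1,Cx^{-2}W_i^{-1/2}\}\,dx\\
&\le KW_i^{-1/4}.
\end{align*}
By Jensen's inequality, $\ex[W_{i+1}^{-q}\mid\cF_i]\le K^{2q}W_i^{-q/2}$ for $0<q\le1/2$. Iterating with $q=1/2,1/4,\dots$ gives
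\[
\pr(Y_{m+1}=j)\le C\,\ex W_m^{-1/2}\le CK^2W_0^{-2^{-m-1}} .
\]
Since $W_0\ge cn$, this proves the upper bound in \eqref{eq:hit}, and with it the first limit.

\emph{Lower bound.} As $H_{n,m}$ is nondecreasing in $m$, it suffices to treat $m\le n$. Consider the chain $(Y_i)$ of the aimed policy, modified so that any transition to $0$ goes to $1$ instead. The modification changes probabilities over $m+1$ stages by at most $(n+1)e^{-j}=o(n^{-1/2})$.

For the modified chain, Lemma~\ref{lem:aim} gives $\ex[W_{i+1}\mid\cF_i]\le K\sqrt{W_i}$, after enlarging $K$. Since $W_0\le n$, Jensen's inequality and induction give $\ex W_i\le K^2n^{2^{-i}}$. Therefore
\[
\pr(Y_{m+1}=j)\ge c\,\ex W_m^{-1/2}\ge cK^{-1}n^{-2^{-m-1}},
\]
which completes \eqref{eq:hit}.

Finally, let $i_0=\lceil\log_2\log_2n\rceil$ and $\epsilon_i=\pr(Y_i\ne j)$. The state $j$ is absorbing, and $\ex W_i\le2K^2$ for $i\ge i_0$. For such $i$, Jensen's inequality on the event $\{Y_i\ne j\}$ gives
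\begin{align*}
\epsilon_i-\epsilon_{i+1}&\ge c\,\ex[W_i^{-1/2};\,Y_i\ne j]\\
&\ge c\,\epsilon_i^{3/2}(\ex W_i)^{-1/2}\ge c'\epsilon_i^{3/2}.
\end{align*}
Summing over $r$ stages yields $\epsilon_{i_0+r}\le Cr^{-2/3}$. This proves the second limit.
\end{proof}

Consequently, for any fixed success probability in $(0,1)$, the least number of observations that achieves it is $\log_2\log_2n+O(1)$.

\section{Comparison with the Dynamical System}
\label{sec:ode}

In the mean-field limit, the infected fraction solves $\dot u=\lambda u(1-u)-\mu u$. It can be moved from any $z>0$ to $y$ in an arbitrarily short time, so the optimal value is $TP(x^*)$; compare \cite[Theorem 4.2]{LSW}. Theorem~\ref{thm:limit}(c) thus gives the exact rate of convergence to the mean-field value for each fixed number of observations.

The dynamical system cannot single out the two-phase schedules. The reciprocal $\omega=1/u$ solves the linear equation $\dot\omega=(\mu-\lambda)\omega+\lambda$. Every schedule therefore acts as $\omega\mapsto c_0+c_1\omega$, with $c_0\ge0$, $c_1>0$ and $c_0+c_1\ge1$. The two-phase schedule with $e^\beta=c_0+c_1$ and $e^{\beta-\alpha}=c_1$ acts in exactly the same way. Theorem~\ref{thm:two} shows that an inequality of this form survives in a finite population.

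The policy of \cite{LSW} keeps $\mu/\lambda=x^*$ with large rates. For constant rates, the central limit theorem \cite[Chapter 11]{EK} gives Gaussian fluctuations of variance $n\Sigma(t)$, where
\[
\dot\Sigma=2\big(\lambda(1-2u)-\mu\big)\Sigma+\lambda u(1-u)+\mu u .
\]
As $\lambda t\to\infty$ we have $u\to y$ and $\Sigma\to x^*$. In contrast, \eqref{eq:v} gives $v(z)\le x^*(1-x^*)$. Without any observations, time-varying rates thus reduce the limiting variance by the factor
\[
x^*/v(z)\ge1/(1-x^*),
\]
and Theorem~\ref{thm:limit} shows that no schedule reduces it further. When $z<z_c$, it is better to infect the whole population and then cure than to move directly to the target.

As an illustration, take $x^*=1/4$, one of the examples in \cite[\S V]{LSW}. Then $z_c\approx0.47$. For $n=10^6$ and $z\le z_c$, the constant-ratio policy has error scale $\sqrt{nx^*}=500$ individuals. The optimal scales $L_m$ with zero, one and two observations are approximately $433$, $21$ and $4.6$.

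\end{document}
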